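Claude

*Autonomous unpublished manuscript*

Research article

# Accelerated over-relaxation with randomized thresholding for sparse min–max problems and monotone equations

**Abstract:** We study sparse problems in $\mathbb R^N$ governed by an operator $F=\nabla\varphi+G$, a class that contains compressive sensing and min–max problems with bilinear coupling. We assume, on sparse vectors only, that $\varphi$ is $\mu$-strongly convex and $\kappa_\varphi\mu$-smooth, and that $G$ is monotone and $\kappa_G\mu$-Lipschitz. We propose an accelerated over-relaxation method with randomized thresholding (AOR-RT) that evaluates $\nabla\varphi$ and $G$ only at points with $O((\kappa_\varphi+\kappa_G)s)$ nonzero entries. It finds an $s$-sparse root to relative mean square error $\epsilon$ in $O((\sqrt{\kappa_\varphi}+\kappa_G)\log(\kappa_\varphi/\epsilon))$ iterations, which for small $\epsilon$ is the optimal order without sparsity. If no sparse root exists, it yields in expectation an approximate equilibrium against each $s$-sparse deviation.

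We also determine how many nonzero entries $k$ the evaluation points need. If $s\le k\le\kappa_Gs/4$ and $s$ is even, no algorithm has an evaluation bound independent of $N$. A second transition occurs for restricted Lipschitz operators that are $\mu$-strongly monotone toward an $s$-sparse root and have restricted one-sided Lipschitz constant $\ell$. For $k\ge2s$ and fixed parameters, $O(\log N)$ evaluations suffice if $k>(\ell/\mu-1)s$, however large the skew part of the operator is. If $k\le(\ell/\mu-3)s$, then $\Omega(N/(ks))$ evaluations may be needed.

**Keywords:** compressive sensing; sparse min–max problems; monotone operators; accelerated over-relaxation; randomized thresholding; oracle complexity

**Mathematics Subject Classification:** 90C26, 90C47, 47H05, 68Q25

## 1. Introduction

In compressive sensing, an $s$-sparse signal $x\in\mathbb R^N$ is sought from data $y=Ax+e$. Iterative Hard Thresholding (IHT [1]) and Hard Thresholding Pursuit (HTP [2]) alternate a gradient step for $\frac12\|y-Az\|^2$ with a restriction to few coordinates. Because the iterates are sparse, only the behavior of the objective on sparse vectors matters.

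For a function with restricted condition number $\kappa$, IHT converges linearly if it may keep $O(\kappa^2s)$ entries [3]. Axiotis and Sviridenko [4] lowered this to $O(\kappa s)$, with $O(\kappa\log(1/\epsilon))$ iterations. For least squares, the linear dependence on $\kappa$ is essentially necessary under a Small-Set Expansion hypothesis [5]. Accelerated rates are known for the Lasso homotopy [6], and for momentum IHT after the support has been identified [7].

Wei and Chen [8] introduced the Accelerated Over-Relaxation Heavy-Ball method (AOR-HB), in which the current gradient is replaced by twice the current gradient minus the previous one. They extended it to strongly convex–concave problems

$$\min_\xi\max_\zeta\ \Phi(\xi,\zeta):=f(\xi)-g(\zeta)+\langle B\xi,\zeta\rangle ,\tag{1.1}$$

where it attains the lower complexity bound of [9]. Diao, Sun, Tang and Zhou [10] asked whether this method extends to further nonconvex problems. They combined it with HTP, and proved convergence and a signal-independent iteration bound under restricted isometry conditions. Their contraction estimate, however, is smallest when both momentum parameters vanish. Their analysis also concerns gradients, whereas over-relaxation is most useful for fields that are not gradients.

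This leads to the question studied here: *does the optimal complexity of [8] survive a sparsity constraint, and how much sparsity must be given up for it?* We consider the problem

$$\text{find } x \text{ with } \|x\|_0\le s \text{ and } F(x):=\nabla\varphi(x)+G(x)=0 ,\tag{1.2}$$

together with its noisy and game-theoretic versions. Besides (1.1), it covers linear systems $C^T(Ax-y)=0$ with $C\ne A$, which arise from a mismatched adjoint or from instrumental variables [11].

Let $\Sigma_k$ be the set of $k$-sparse vectors, and let $\|g\|_{[k]}$ be the Euclidean norm of the $k$ largest entries of $g$ in modulus. Our assumptions at level $k$ are the following.

**(A1)** For $z,z'\in\Sigma_{2k}$,
$$\tfrac\mu2\|z-z'\|^2\le\varphi(z)-\varphi(z')-\langle\nabla\varphi(z'),z-z'\rangle\le\tfrac{\kappa_\varphi\mu}2\|z-z'\|^2 .$$

**(A2)** For $z,z'\in\Sigma_k$,
$$\langle G(z)-G(z'),z-z'\rangle\ge0,\qquad \|G(z)-G(z')\|_{[2k]}\le\kappa_G\mu\|z-z'\| .$$

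Here $\mu>0$ and $\kappa_\varphi\ge1$, and we put $\kappa:=\kappa_\varphi+\kappa_G$. Nothing is assumed at dense points.

The usual analysis of IHT performs poorly on (1.2). A forward step contracts the squared error only by $1-\Theta(\kappa^{-2})$, while keeping $k$ entries may expand it by $1+\Theta(\sqrt{s/k})$ [12]. That argument therefore needs $k\gtrsim\kappa^4s$. Table 1 compares the guarantees.

**Table 1.** Orders of the iteration count (logarithms omitted) and of the sparsity of the evaluation points.

| Algorithm | Problem | Constants | Iterations | Sparsity |
|---|---|---|---|---|
| IHT [3] | minimization | restricted | $\kappa$ | $\kappa^2s$ |
| Regularized IHT [4] | minimization | restricted | $\kappa$ | $\kappa s$ |
| AOR-HB-saddle [8] | (1.1) | global | $\sqrt{\kappa_\varphi}+\kappa_G$ | $N$ |
| IHT, usual analysis | (1.2) | restricted | $\kappa^2$ | $\kappa^4s$ |
| AOR-RT | (1.1), (1.2) | restricted | $\sqrt{\kappa_\varphi}+\kappa_G$ | $\kappa s$ |

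The paper makes two contributions.

i) **Optimal rate with sparse iterates.** Under (A1) and (A2) with $k\ge321\kappa s$, AOR-RT converges in expectation at the rate in Table 1. It is stable under noise, and it has an equilibrium guarantee that requires no sparse solution (Theorem 3.1). For quadratic $\varphi$ and affine $G$, pursuit steps recover a sparse root exactly in a signal-independent expected number of iterations (Theorem 4.1).

ii) **Two phase transitions.** Sparsity of order $\kappa_Gs$ is necessary for any dimension-free bound, already for (1.1) with $\kappa_\varphi=1$ (Theorem 5.1). Under the hypotheses of Section 5.2, a second transition separates logarithmic from linear dependence on $N$. It depends only on the symmetric part of the operator, and we locate it to within $2s$ (Theorems 5.2 and 5.3).

Several ingredients are known.

- The combination of acceleration with operator extrapolation follows [8,13,14].
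- Our penalty is the squared $k$-support norm [15] minus the squared Euclidean norm. It is the quadratic envelope of the sparsity constraint [16] and an adaptive minimax concave penalty [17].
- Our sampling rule is the minimum-variance sparsification of [18], used for linear systems in [19].
- Section 5.2 uses restarted dual averaging [20], in the spirit of the sampling method for matrix games in [21].

The new point is that the penalty pays for the sampling error. In Section 3, over-relaxation makes that error proportional to $\kappa$ rather than $\kappa^2$. In Section 5, symmetrization removes the skew part from the bias altogether.

We write $\|\cdot\|$ for the Euclidean norm and $t_+:=\max\{t,0\}$. The set $\mathcal L_k(w)$ indexes $k$ largest entries of $w$ in modulus, and $\tau_k(w)$ is the $\ell_1$-norm of the remaining entries. The vector $w_S$ agrees with $w$ on $S$ and vanishes elsewhere, and $\bar S$ is the complement of $S$. Section 2 presents the algorithm and Section 3 proves its convergence. Section 4 treats exact recovery, Section 5 the phase transitions, and Section 6 concludes.

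## 2. Algorithm: AOR-RT

For $w\in\mathbb R^N$ and $\theta\ge0$, define

$$m_w(\theta):=\sum_i\big[\theta^2-(\theta-|w_i|)_+^2\big],\qquad V_k(w):=\max_{\theta\ge0}\{m_w(\theta)-k\theta^2\}.$$

The derivative of the expression in braces is $2\sum_i\min\{\theta,|w_i|\}-2k\theta$. If $w\in\Sigma_k$, then $\theta_k(w):=0$ is a maximizer and $V_k(w)=0$. Otherwise the maximizer is the unique $\theta_k(w)>0$ for which the numbers $\pi_i:=\min\{1,|w_i|/\theta_k(w)\}$ sum to $k$. In both cases

$$V_k(w)=\sum_i|w_i|\,(\theta_k(w)-|w_i|)_+ .\tag{2.1}$$

**Randomized thresholding.** Put $\mathcal R_k(w):=w$ for $w\in\Sigma_k$. Otherwise, lay half-open intervals of lengths $\pi_i$ end to end on $[0,k)$ and draw $t$ uniformly from $[0,1)$. Let $I$ index the intervals that meet $\{t,t+1,\dots,t+k-1\}$. Then $|I|=k$ and $\mathbb P(i\in I)=\pi_i$. Set $\mathcal R_k(w)_i:=w_i/\pi_i$ for $i\in I$, and $\mathcal R_k(w)_i:=0$ otherwise. Large entries are thus kept, and small ones are rounded to $0$ or $\pm\theta_k(w)$. Each call uses fresh randomness.

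**Firm thresholding.** For $0<\lambda<1$, let

$$\mathcal T_\lambda(w):=\arg\min_v\Big\{\tfrac12\|v-w\|^2+\tfrac\lambda2V_s(v)\Big\}.$$

The objective is strongly convex by Lemma 3.1(2) below. If $w\in\Sigma_s$, then $\mathcal T_\lambda(w)=w$. Otherwise $v=\mathcal T_\lambda(w)$ is given by

$$v_i=\operatorname{sign}(w_i)\min\Big\{|w_i|,\frac{(|w_i|-\lambda\theta)_+}{1-\lambda}\Big\},\quad\text{where }\theta>0\text{ satisfies }\sum_i\min\{1,|v_i|/\theta\}=s .$$

Such a $\theta$ exists by continuity. The pair $(v,\theta)$ is a saddle point of $\frac12\|v-w\|^2+\frac\lambda2(m_v(\theta)-s\theta^2)$, which proves the formula. After sorting, both operators take $O(N\log N)$ operations.

---

**Algorithm 1** Accelerated Over-Relaxation with Randomized Thresholding (AOR-RT).

**Input:** $s,k,\mu,\kappa_\varphi,\kappa_G$. Set

$$a:=\frac1{8(\sqrt{\kappa_\varphi}+\kappa_G)},\qquad q:=1-\frac a2,\qquad\lambda:=\frac a{4(1+a)} .$$

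(1) **Initialization:** Choose $x^0\in\Sigma_s$ and put $v^0=z^0=z^{-1}=x^0$.

(2) **Iteration:** For $n=0,1,\dots$, compute

$$\begin{aligned}
&\text{Momentum:}&&u^n:=(1-a)x^n+az^n,\\
&\text{Over-relaxation:}&&g^n:=\nabla\varphi(u^n)+G(z^n)+q\,[G(z^n)-G(z^{n-1})],\\
&\text{Firm thresholding:}&&v^{n+1}:=\mathcal T_\lambda\Big(\frac{v^n+au^n-(a/\mu)g^n}{1+a}\Big),\\
&\text{Support selection:}&&z^{n+1}:=\mathcal R_k(v^{n+1}),\qquad x^{n+1}:=\mathcal R_k\big((1-a)x^n+av^{n+1}\big).
\end{aligned}$$

**Output:** The $k$-sparse vectors $x^n$.

---

Each iteration evaluates $G$ at one point of $\Sigma_k$ and $\nabla\varphi$ at one point of $\Sigma_{2k}$. The auxiliary vector $v^n$ may be dense, but neither map is evaluated there. Unlike [8], we apply over-relaxation to $G$ only, and evaluate $\nabla\varphi$ at an extrapolated point as in Nesterov's method.

## 3. Convergence analysis

We begin with the properties of $V_k$ and $\mathcal R_k$.

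**Lemma 3.1.** *Let $k\ge s\ge1$ and $w,w',g\in\mathbb R^N$.*

*(1) We have $\mathbb E\,\mathcal R_k(w)=w$ and $\mathbb E\|\mathcal R_k(w)-w'\|^2=\|w-w'\|^2+V_k(w)$. Moreover,*
$$|\langle g,w-w'\rangle|\le\|g\|_{[2k]}\big(\|w-w'\|^2+V_k(w)+V_k(w')\big)^{1/2},$$
$$|\langle g,w\rangle|\le\|g\|_{[k]}\big(\|w\|^2+V_k(w)\big)^{1/2}.$$

*(2) The functions $w\mapsto m_w(\theta)+\|w\|^2$ and $w\mapsto V_k(w)+\|w\|^2$ are convex.*

*(3) For $\theta=\frac ks\theta_k(w)$ we have $m_w(\theta)-s\theta^2\ge\frac ksV_k(w)$. In particular, $V_k\le\frac skV_s$.*

*(4) $\tau_k(w)^2\le kV_k(w)\le\|w\|_1^2$.*

*(5) $V_s(\mathcal R_k(w))\le V_s(w)$.*

*Proof.* (1) Unbiasedness is clear, and the variance $\sum_{w_i\neq0}w_i^2(1/\pi_i-1)$ equals (2.1). For the two inequalities, replace $w$ and $w'$ by independent samples $\mathcal R_k(w)$ and $\mathcal R_k(w')$, and apply the Cauchy–Schwarz inequality.

(2) The function $t\mapsto\theta^2-(\theta-|t|)_+^2+t^2$ equals $2\theta|t|$ for $|t|\le\theta$ and $\theta^2+t^2$ otherwise, so it is convex. A maximum of convex functions is convex.

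(3) The function $m_w$ is convex in $\theta$ and vanishes at $0$. Hence $m_w(c\theta)\ge c\,m_w(\theta)$ for $c\ge1$. Take $c=k/s$ and $\theta=\theta_k(w)$.

(4) The upper bound follows from $m_w(\theta)\le2\theta\|w\|_1$. For the lower bound, let $w\notin\Sigma_k$ and $z=\mathcal R_k(w)$. By construction $\|z\|_1=\|w\|_1$, and on $I$ the entries of $z$ have the signs of those of $w$ and at least their moduli. Thus
$$\tau_k(w)\le\|w_{\bar I}\|_1=\|(z-w)_I\|_1\le\sqrt k\,\|z-w\| .$$
Square and take expectations.

(5) Let $w\notin\Sigma_k$, $z=\mathcal R_k(w)$ and $\theta_0=\theta_k(w)$. On $[0,\theta_0]$ we have $m_z(\theta)-s\theta^2=(k-s)\theta^2$, so it suffices to consider $\theta\ge\theta_0$. The vectors $z$ and $w$ differ only on $E:=\{i:|w_i|<\theta_0\}$. These coordinates contribute $2\theta\|w_E\|_1-\|w_E\|^2$ to $m_w(\theta)$, and $2\theta\|z_E\|_1-\|z_E\|^2$ to $m_z(\theta)$. Since $\|z_E\|_1=\|w_E\|_1$ and $\|z_E\|^2=\theta_0\|w_E\|_1\ge\|w_E\|^2$, we get $m_z(\theta)\le m_w(\theta)$. □

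The next lemma gains a factor $a$ when a vector that is already sparse is moved slightly and sampled again. This is what allows acceleration.

**Lemma 3.2.** *Let $k>s$ and $\sigma:=s/(k-s)\le a\le1$. If $z\in\Sigma_k$ and $w=(1-a)z+av$, then*
$$V_k(w)\le a\sigma\,\big(2V_s(w)+V_s(v)\big).$$

*Proof.* We may assume $\theta:=\theta_k(w)>0$. The set $\operatorname{supp}(z)\cup\mathcal L_s(v)$ has at most $k+s$ elements, and each contributes at most $\theta^2$ to $m_w(\theta)$. Any other index contributes at most $2\theta a|v_i|$. Hence
$$V_k(w)\le s\theta^2+2a\theta\,\tau_s(v).$$
Next, $k=\sum_i\pi_i\le s+\tau_s(w)/\theta$, so Lemma 3.1(4) gives $\theta\le\sqrt{sV_s(w)}/(k-s)$. Therefore
$$V_k(w)\le\sigma^2V_s(w)+2a\sigma\sqrt{V_s(w)V_s(v)},$$
and the claim follows from $\sigma\le a$. □

**Lemma 3.3.** *Suppose that $\langle H(z)-H(z'),z-z'\rangle\le\ell\|z-z'\|^2$ on $\Sigma_k$. Then $z=\mathcal R_k(v)$ satisfies $\mathbb E\langle H(z),z-v\rangle\le\ell V_k(v)$.*

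*Proof.* Let $z'$ be an independent copy of $z$. The left side equals $\frac12\mathbb E\langle H(z)-H(z'),z-z'\rangle$, and $\mathbb E\|z-z'\|^2=2V_k(v)$. □

To measure progress against an arbitrary sparse vector $x$, we use the gap function

$$Q(z,x):=\varphi(z)-\varphi(x)+\langle G(x),z-x\rangle .$$

**Theorem 3.1.** *Suppose that (A1) and (A2) hold with $k\ge321\kappa s$. For every $x\in\Sigma_s$ and $n\ge0$, the iterates of AOR-RT have the following properties.*

*(i) With $\nu:=\|F(x)\|_{[2s]}$,*
$$\mathbb E\|x^n-x\|^2\le80\,\kappa_\varphi\Big(1-\frac a4\Big)^n\|x^0-x\|^2+\Big(\frac{48\,\nu}\mu\Big)^2 .\tag{3.1}$$

*(ii) Draw $J\in\{0,\dots,n\}$ independently of the iteration, with probabilities proportional to $\frac a2q^{n-1-j}$ for $j<n$ and to $1$ for $j=n$. Then*
$$\mathbb E\,Q(x^J,x)\le q^n\big(Q(x^0,x)+\mu\|x^0-x\|^2\big)_+ .\tag{3.2}$$

*Proof.* Dividing $\varphi$ and $G$ by $\mu$, we may assume $\mu=1$. Put $\rho:=1/a$, $\sigma:=s/(k-s)$ and $V:=V_s$. The choices of $a$ and $k$, together with Lemma 3.1(3), give

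$$a\le\tfrac18,\quad\kappa_G\le\tfrac\rho8,\quad\kappa_\varphi a\le\tfrac\rho{64},\quad\rho\sigma\le\tfrac1{40},\quad\kappa_\varphi\sigma\le\tfrac1{40},\quad V_k\le\sigma V .\tag{3.3}$$

Set $v^{-1}:=v^0$ and define

$$\Delta_n:=G(z^n)-G(z^{n-1}),\qquad C_n:=\langle\Delta_n,v^n-x\rangle,\qquad Q_n:=Q(x^n,x),$$
$$d_n^2:=\|v^n-v^{n-1}\|^2+V_k(v^n)+V_k(v^{n-1}).$$

For fixed $n$, write $u:=u^n$, $v^+:=v^{n+1}$ and $w:=(1-a)x^n+av^+$. *For the rest of the proof, all inequalities involving the iterates are between expectations, and we omit the symbol $\mathbb E$.* All random variables take finitely many values.

The triangle inequality and Lemma 3.1(1) give

$$\|v^+-z^n\|^2\le2d_{n+1}^2,\qquad\|z^n-z^{n-1}\|^2=\|v^n-z^{n-1}\|^2+V_k(v^n)\le2d_n^2 .$$

With (A2) and Lemma 3.1(1), this yields

$$|\langle\Delta_n,v^+-v^n\rangle|\le\kappa_G(d_n^2+d_{n+1}^2),\qquad|C_n|\le\kappa_G\big(d_n^2+\|v^n-x\|^2+\sigma V(v^n)\big).\tag{3.4}$$

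*Step 1: the gradient part.* Since $x^{n+1}=\mathcal R_k(w)$, the upper bound in (A1) gives

$$\varphi(x^{n+1})\le\varphi(u)+\langle\nabla\varphi(u),w-u\rangle+\tfrac{\kappa_\varphi}2\big(\|w-u\|^2+V_k(w)\big).$$

Decompose $w-u=(1-a)(x^n-u)+a(x-u)+a(v^+-x)$. By the lower bound in (A1), the first two terms on the right are at most

$$(1-a)\varphi(x^n)+a\varphi(x)-\tfrac a2\|x-u\|^2+a\langle\nabla\varphi(u),v^+-x\rangle .$$

For the last term, use $w-u=a(v^+-z^n)$ and Lemma 3.2. Add the linear term of $Q$, which sampling preserves in expectation, and divide by $a$:

$$\begin{aligned}\rho\big(Q_{n+1}-(1-a)Q_n\big)\le{}&\langle\nabla\varphi(u)+G(x),v^+-x\rangle-\tfrac12\|x-u\|^2\\&+\kappa_\varphi a\,d_{n+1}^2+\kappa_\varphi\sigma\big(V(w)+\tfrac12V(v^+)\big).\end{aligned}\tag{3.5}$$

*Step 2: the monotone part.* Monotonicity, unbiasedness and Lemma 3.3 give

$$\langle G(x),v^+-x\rangle\le\langle G(z^{n+1}),z^{n+1}-x\rangle\le\langle G(z^{n+1}),v^+-x\rangle+\kappa_G\sigma V(v^+).$$

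By the definition of $C_n$,

$$\langle G(z^{n+1}),v^+-x\rangle=\langle G(z^n)+q\Delta_n,v^+-x\rangle+C_{n+1}-qC_n-q\langle\Delta_n,v^+-v^n\rangle .$$

Hence, by (3.4),

$$\langle\nabla\varphi(u)+G(x),v^+-x\rangle\le\langle g^n,v^+-x\rangle+C_{n+1}-qC_n+\kappa_G(d_n^2+d_{n+1}^2)+\kappa_G\sigma V(v^+).\tag{3.6}$$

*Step 3: firm thresholding.* The vector $v^+$ minimizes

$$\langle g^n,v\rangle+\tfrac12\|v-u\|^2+\tfrac\rho2\|v-v^n\|^2+\tfrac18V(v).$$

By Lemma 3.1(2), this function is $(\rho+\frac34)$-strongly convex. Compare its values at $v^+$ and at $x$, where $V(x)=0$. Using $\|v^+-v^n\|^2\ge d_{n+1}^2-\sigma V(v^+)-\sigma V(v^n)$, we obtain

$$\begin{aligned}\langle g^n,v^+-x\rangle-\tfrac12\|x-u\|^2\le{}&\tfrac\rho2\|v^n-x\|^2-\tfrac{\rho+3/4}2\|v^+-x\|^2-\tfrac\rho2d_{n+1}^2\\&-\tfrac12\|v^+-u\|^2-\tfrac18V(v^+)+\tfrac{\rho\sigma}2\big(V(v^+)+V(v^n)\big).\end{aligned}\tag{3.7}$$

Combining (3.5)–(3.7) with (3.3) gives

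$$\begin{aligned}&\rho\big(Q_{n+1}-(1-a)Q_n\big)+\tfrac{\rho+3/4}2\|v^+-x\|^2-C_{n+1}+\tfrac{23\rho}{64}d_{n+1}^2+\tfrac{31}{320}V(v^+)+\tfrac12\|v^+-u\|^2\\&\qquad\le\tfrac\rho2\|v^n-x\|^2-qC_n+\tfrac\rho8d_n^2+\tfrac1{80}V(v^n)+\tfrac1{40}V(w).\end{aligned}\tag{3.8}$$

*Step 4: the penalty at $x^n$.* Lemma 3.1(2) gives

$$V(w)\le(1-a)V(x^n)+aV(v^+)+a(1-a)\|x^n-v^+\|^2 .$$

Since $(1-a)(x^n-v^+)=(u-v^+)+a(v^+-z^n)$, the last term is at most $4a\|v^+-u\|^2+8a^3d_{n+1}^2$. By Lemma 3.1(5), $V(x^{n+1})\le V(w)$. Using $(1+\frac a2)(1-a)\le q$ and $\frac1{20}(1+\frac a2)\le\frac1{16}$, we find

$$\begin{aligned}\tfrac\rho{20}V(x^{n+1})+\tfrac1{40}V(w)&\le\tfrac\rho{20}\big(1+\tfrac a2\big)V(w)\\&\le\tfrac{q\rho}{20}V(x^n)+\tfrac1{16}V(v^+)+\tfrac14\|v^+-u\|^2+\tfrac{a^2}2d_{n+1}^2 .\end{aligned}\tag{3.9}$$

*Step 5: the recursion.* Define

$$U_n:=a\Big[\tfrac{\rho+3/4}2\|v^n-x\|^2-C_n+\tfrac\rho4d_n^2+\tfrac1{40}V(v^n)+\tfrac\rho{20}V(x^n)\Big].$$

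Add (3.8) and (3.9). On the left, use $\frac{31}{320}-\frac1{16}\ge\frac1{40}$ and $\frac{23\rho}{64}-\frac{a^2}2\ge\frac\rho4$. On the right, use $q\ge\frac23$, which also gives $\rho\le q(\rho+\frac34)$. The result is

$$Q_{n+1}+U_{n+1}\le(1-a)Q_n+qU_n .\tag{3.10}$$

By (3.3) and (3.4), $U_n\ge V(x^n)/20\ge0$. Also $U_0\le\|x^0-x\|^2$.

Put $\mathcal E_n:=Q_n+U_n$. Then (3.10) reads $\mathcal E_{j+1}+\frac a2Q_j\le q\mathcal E_j$. Multiplying by $q^{n-1-j}$ and summing over $j<n$ gives

$$Q_n+\tfrac a2\sum_{j<n}q^{n-1-j}Q_j\le q^n\mathcal E_0 .$$

The weights on the left sum to $2-q^n\ge1$, which proves (ii).

For (i), let $D_n:=\mathbb E(\|x^n-x\|^2+V(x^n))$. By (A1) and Lemma 3.1(1) at level $s$,

$$Q_n\ge\tfrac12\|x^n-x\|^2+\langle F(x),x^n-x\rangle\ge\tfrac12\|x^n-x\|^2-\nu\sqrt{D_n}.$$

Consequently,

$$3Q_n+U_n\ge\tfrac{D_n}{20}-3\nu\sqrt{D_n}\ge-45\nu^2,\qquad\mathcal E_n\ge\tfrac{D_n}{20}-\nu\sqrt{D_n}\ge\tfrac{D_n}{40}-10\nu^2 .$$

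The right side of (3.10) equals $(1-\frac a4)\mathcal E_n-\frac a4(3Q_n+U_n)$. Hence $\mathcal E_n\le(1-\frac a4)^n\mathcal E_0+45\nu^2$. Finally, (A1) gives $\mathcal E_0\le2\kappa_\varphi\|x^0-x\|^2+\nu^2/2$. Therefore

$$D_n\le80\kappa_\varphi\big(1-\tfrac a4\big)^n\|x^0-x\|^2+2220\nu^2,$$

which implies (3.1). □

The noise term in (3.1) involves only $2s$ entries of $F(x)$, although the iterates have up to $k$ nonzero entries. For $G=0$, inequality (3.2) gives in expectation the sparsity guarantee of [4] at an accelerated rate. If $F$ is $\mu$-strongly monotone and $L$-Lipschitz in the restricted sense of (A2), take $\varphi=\frac\mu2\|\cdot\|^2$ and $G=F-\nabla\varphi$. The contraction factor is then $1-\Omega(\mu/L)$ and the sparsity is $O(sL/\mu)$.

**Corollary 3.1.** *In (1.1), suppose that $f$ and $g$ are strongly convex and smooth on $\Sigma_{2k}$ in the sense of (A1), with constants $(\mu_f,L_f)$ and $(\mu_g,L_g)$. Let $\|B\|_{2k}$ be the largest spectral norm of a submatrix of $B$ with at most $2k$ rows and $2k$ columns. Put*

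$$\kappa_\varphi=\max\Big\{\frac{L_f}{\mu_f},\frac{L_g}{\mu_g}\Big\},\qquad\kappa_G=\frac{\|B\|_{2k}}{\sqrt{\mu_f\mu_g}},$$

*and suppose that $k\ge321\kappa s$. Run AOR-RT in the variables $(\sqrt{\mu_f}\,\xi,\sqrt{\mu_g}\,\zeta)$. For every pair $(\xi,\zeta)$ with at most $s$ nonzero entries in total,*

$$\mathbb E\big[\Phi(\xi^J,\zeta)-\Phi(\xi,\zeta^J)\big]\le q^n\big(\Phi(\xi^0,\zeta)-\Phi(\xi,\zeta^0)+\mu_f\|\xi^0-\xi\|^2+\mu_g\|\zeta^0-\zeta\|^2\big)_+ .$$

*If $(\xi,\zeta)$ is a stationary point of $\Phi$, then (3.1) holds in the scaled variables with $\nu=0$.*

*Proof.* In the scaled variables take $\varphi=f(\xi)+g(\zeta)$ and $G=(B^T\zeta/\sqrt{\mu_f},\,-B\xi/\sqrt{\mu_g})$. Then (A1) and (A2) hold with $\mu=1$. Direct expansion shows that $Q$ is the difference of the two values of $\Phi$. Apply Theorem 3.1. □

This is the order of convergence in [8, Theorem 1.2], with every global constant replaced by its restricted counterpart. The sparse game need not have a saddle point, and none is assumed in the first assertion.

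## 4. Number of iterations

We now obtain a signal-independent bound in the manner of [10,22]. Let $\varphi$ be quadratic and $G$ affine. For $|S|\le s$, the *pursuit step* returns the vector $\hat x(S)$ supported on $S$ with $F(\hat x(S))_S=0$. This linear system is nonsingular by (A1) and (A2). Put $r(z):=\|F(z)\|_{[2s]}$.

---

**Algorithm 2** AOR-RT with pursuit.

(1) **Initialization:** Put $\hat x:=0$ and $n_0:=\lceil4a^{-1}\ln(40960\,\kappa^9s)\rceil$.

(2) **Iteration:** While $r(\hat x)>0$, run $n_0$ iterations of AOR-RT from $\hat x$ and compute $\hat x':=\hat x(\mathcal L_s(x^{n_0}))$. Replace $\hat x$ by $\hat x'$ if $r(\hat x')\le r(\hat x)/(4\kappa^2\sqrt s)$.

**Output:** The $s$-sparse vector $\hat x$.

---

**Theorem 4.1.** *Under the hypotheses of Theorem 3.1, let $\varphi$ be quadratic, let $G$ be affine, and let $x\in\Sigma_s$ satisfy $F(x)=0$. With probability one, Algorithm 2 returns $x$ exactly. It uses in expectation at most $2s$ pursuit steps and $O\big(s(\sqrt{\kappa_\varphi}+\kappa_G)\log(2\kappa s)\big)$ iterations.*

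*Proof.* By (A1), the principal submatrices of order at most $4s$ of the Hessian of $\varphi$ have their spectra in $[\mu,\kappa_\varphi\mu]$. Together with (A2), this gives

$$\mu\|z-x\|\le r(z)\le\kappa\mu\|z-x\|\qquad(z\in\Sigma_s).\tag{4.1}$$

For $z=\hat x(S)$, strong monotonicity and $F(z)_S=0$ imply

$$\mu\|z-x_S\|^2\le-\langle F(x_S),z-x_S\rangle\le\kappa\mu\|x_{\bar S}\|\,\|z-x_S\| .$$

Hence

$$\|\hat x(S)-x\|\le2\kappa\|x_{\bar S}\| .\tag{4.2}$$

Let $e:=\|\hat x-x\|>0$ and $e':=\|\hat x'-x\|$. The vector $\hat x$ has the form $\hat x(S)$, so by (4.2) some $i\notin S$ satisfies $e/(2\kappa\sqrt s)\le|x_i|\le e$. If $\hat x'$ is accepted, (4.1) gives $e'\le e/(4\kappa\sqrt s)<|x_i|$. Thus each acceptance strictly enlarges the subset $\{i:|x_i|>e\}$ of $\operatorname{supp}(x)$. At most $s$ acceptances can occur.

For $S'=\mathcal L_s(x^{n_0})$ we have

$$\|x_{\bar S'}\|\le\|x-(x^{n_0})_{S'}\|\le2\|x^{n_0}-x\| .$$

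By (4.1) and (4.2), the candidate is therefore accepted whenever $\|x^{n_0}-x\|^2\le e^2/(256\kappa^8s)$. By (3.1) and Markov's inequality, this has conditional probability at least $1/2$ in every round. The expected number of rounds is thus at most $2s$. □

## 5. Phase transitions

A *$k$-sparse algorithm* is any randomized procedure that learns about $F$ by evaluating it at adaptively chosen points of $\Sigma_k$. It sees the whole vector $F(z)$ and may use unlimited computation. It *succeeds* if its output satisfies $\|\hat x-x\|\le\|x\|/4$, where $x$ is the root. We write $\mathbf 1$ for the all-ones vector.

**Lemma 5.1.** *Let $\hat x$ be fixed. Let $T$ be a random set of size $s$ with $\mathbb P(i\in T)\le\gamma$ for all $i$. Then $\mathbb P(\|\hat x-\mathbf 1_T\|\le\sqrt s/4)\le2\gamma$.*

*Proof.* Let $E:=\{i:\hat x_i>1/2\}$. On the event in question $|E\triangle T|\le s/4$, so $|E|\le5s/4$ and $|E\cap T|\ge3s/4$. Apply Markov's inequality with $\mathbb E|E\cap T|\le\gamma|E|$. □

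### 5.1. Dimension-free complexity requires $k\gtrsim\kappa_Gs$

**Theorem 5.1.** *Let $s$ be even, $s\le k\le\kappa_Gs/4$, $D\ge1$ and $N=s(8kD)^D$. For every $k$-sparse algorithm that makes fewer than $D$ evaluations, there is a problem (1.1) with an $s$-sparse saddle point on which it succeeds with probability at most $1/4$. In this problem $f$ and $g$ are fixed quadratics with identity Hessians, and $\|B\|_{2k}\le\kappa_G$.*

*Proof.* Split the coordinates into two equal halves and put $M:=8kD$. Choose random sets
$$\{1,\dots,N\}=W_0\supset W_1\supset\dots\supset W_D=:T .$$
In each half, $W_t$ is a uniformly random subset of $W_{t-1}$ containing a fraction $1/M$ of its elements. Thus $T$ has $s/2$ elements in each half.

Let $l_i:=\max\{t:i\in W_t\}$. Define $K_{ij}:=\frac2s\operatorname{sign}(l_j-l_i)$ if $i$ and $j$ lie in different halves, and $K_{ij}:=0$ otherwise. Put

$$F(z):=z-\mathbf 1+Kz .$$

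The matrix $K$ is skew-symmetric with zero diagonal blocks. Hence $F$ is the operator of (1.1) with $f$ and $g$ both of the form $\frac12\|\cdot\|^2-\langle\mathbf 1,\cdot\rangle$, and with $B^T$ the upper right block of $K$. The entries of $B$ have modulus at most $2/s$, so $\|B\|_{2k}\le4k/s\le\kappa_G$. Since $K\mathbf 1_T=\mathbf 1_{\bar T}$, the root is $\mathbf 1_T$.

Fix the random bits of the algorithm. Simulate it by answering the $t$-th query with every $l_i$ replaced by $\min\{l_i,t\}$. In the simulation, the $t$-th query depends only on $W_0,\dots,W_{t-1}$. Its support therefore meets $W_t$ with probability at most $k/M$. If the support misses $W_t$, the simulated answer is the true one.

The simulated output depends only on $W_0,\dots,W_{D-1}$. Conditionally on these sets, Lemma 5.1 applies with $\gamma=1/M$. The success probability is therefore at most $((D-1)k+2)/M\le1/4$. Averaging over the random bits gives a fixed instance with the stated property. □

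For fixed $s$ and $k$, the bound $D$ has order $\ln N/\ln\ln N$. The term $\kappa_Gs$ in Theorem 3.1 is thus optimal up to an absolute constant.

### 5.2. Logarithmic complexity depends on the symmetric part

Let $x\in\Sigma_s$ be a root of $F$. We now assume only that, for $z,z'\in\Sigma_k$,

$$\begin{gathered}\langle F(z),z-x\rangle\ge\mu\|z-x\|^2,\qquad\|F(z)\|_{[k]}\le L\|z-x\|,\\\langle F(z)-F(z'),z-z'\rangle\le\ell\|z-z'\|^2 .\end{gathered}\tag{5.1}$$

Adding a skew-symmetric linear map to $F$ does not change $\ell$. In the setting of Corollary 3.1, one can take $\ell/\mu=\kappa_\varphi$ for every coupling matrix $B$.

**Theorem 5.2.** *Assume (5.1), $N\ge3$, $k\ge2s$ and*

$$\delta:=1-\Big(\frac\ell\mu-1\Big)\frac sk>0 .$$

*Put $\Lambda:=L/\mu+7k/s$. For every $i\ge1$, there is a $k$-sparse algorithm that makes $i\lceil240\Lambda^2\delta^{-2}\ln N\rceil$ evaluations and returns $\hat x$ with $\mathbb E\|\hat x-x\|^2\le2^{1-i}\|x\|^2$.*

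*Proof.* Let $\mu=1$. Since $\ell\ge\mu$, we have $\delta\le1$. For $v\in\mathbb R^N$, put $\theta:=\frac ks\theta_k(v)$ and define

$$p_j:=2\operatorname{sign}(v_j)(\theta-|v_j|)_+,\qquad g(v):=F(\mathcal R_k(v))+\big(1-\tfrac\delta2\big)p,$$
$$D(v):=\|v-x\|^2+V_k(v).$$

By Lemmas 3.1(1) and 3.3,

$$\mathbb E\langle F(\mathcal R_k(v)),v-x\rangle\ge D(v)-\ell V_k(v)=\|v-x\|^2-(1-\delta)\tfrac ksV_k(v).$$

The vector $p+2v$ is a subgradient at $v$ of the convex function $w\mapsto m_w(\theta)+\|w\|^2$. Since $m_x(\theta)\le s\theta^2$, Lemma 3.1(3) gives

$$\langle p,v-x\rangle\ge m_v(\theta)-s\theta^2-\|v-x\|^2\ge\tfrac ksV_k(v)-\|v-x\|^2 .$$

Combining the last two displays, we obtain

$$\mathbb E\langle g(v),v-x\rangle\ge\tfrac\delta2D(v).\tag{5.2}$$

Introduce the norm $\|h\|_\diamond^2:=\|h\|^2+\|h\|_1^2/k$. By Lemma 3.1(1) and (4), its dual norm is at most $\|\cdot\|_{[k]}$. Moreover,
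$$\|v-x\|_1\le\tau_k(v)+\sqrt{2k}\,\|v-x\|,$$
so

$$\|v-x\|_1^2\le3kD(v),\qquad\|v-x\|_\diamond^2\le4D(v).\tag{5.3}$$

If $\theta_k(v)>0$, then $k\le s+\|v-x\|_1/\theta_k(v)$. With $k\ge2s$ and (5.3), this gives $k\theta_k(v)^2\le12D(v)$. Hence $\|p\|_{[k]}\le7\frac ks\sqrt{D(v)}$. By (5.1),

$$\mathbb E\|g(v)\|_{[k]}^2\le\Lambda^2D(v).\tag{5.4}$$

Let $b:=1+1/\ln N$, let $\mathrm e$ be Euler's number, and put

$$\omega(h):=\tfrac12\|h\|^2+\frac{\mathrm e^2\ln N}{2k}\|h\|_b^2 .$$

We have $\|h\|_b\le\|h\|_1\le\mathrm e\|h\|_b$, and $\frac12\|\cdot\|_b^2$ is $(b-1)$-strongly convex with respect to $\|\cdot\|_b$ [23]. Thus $\omega$ is $1$-strongly convex with respect to $\|\cdot\|_\diamond$, and $\omega(h)\le\frac12\mathrm e^2\ln N\,\|h\|_\diamond^2$.

Put $\eta:=\delta/(2\Lambda^2)$ and $M:=\lceil240\Lambda^2\delta^{-2}\ln N\rceil$. One stage starts from a center $c$ and computes

$$v^j:=c+\arg\min_h\Big\{\eta\sum_{t<j}\langle g^t,h\rangle+\omega(h)\Big\},\qquad g^j:=g(v^j),\qquad0\le j<M .$$

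The next center $c'$ is the average of the $v^j$. The dual averaging inequality (see [24, Chapter 2]) gives

$$\sum_{j<M}\langle g^j,v^j-x\rangle\le\frac{\omega(x-c)}\eta+\frac\eta2\sum_{j<M}\|g^j\|_{[k]}^2 .$$

By (5.2) and (5.4), conditionally on $c$, we get $\sum_j\mathbb ED(v^j)\le8\Lambda^2\delta^{-2}\omega(x-c)$. Convexity and (5.3) now yield

$$\mathbb E\|c'-x\|_\diamond^2\le\frac{16\,\mathrm e^2\Lambda^2\ln N}{\delta^2M}\|c-x\|_\diamond^2\le\tfrac12\|c-x\|_\diamond^2 .$$

Start from $c=0$, for which $\|c-x\|_\diamond^2\le2\|x\|^2$, and run $i$ stages. □

The instances of Theorem 5.1 satisfy (5.1) with $\ell=\mu=1$ and $L=1+4k/s$. The factor $\ln N$ is therefore necessary up to $\ln\ln N$.

### 5.3. Linear complexity below the second threshold

**Theorem 5.3.** *Let $s\le k\le(\ell/\mu-3)s$ and $L\ge2\ell$. For every $k$-sparse algorithm that makes at most $N/(4ks)-2$ evaluations, there is an affine operator satisfying (5.1) on which it succeeds with probability at most $1/4$.*

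*Proof.* Let $\mu=1$ and $t:=k/s$. For a uniformly random set $T$ of size $s$, define

$$F(z):=(1+t)z_{\bar T}+2z_T+\frac2s\langle\mathbf 1_T,z\rangle\mathbf 1_{\bar T}-2\cdot\mathbf 1 .$$

Then $F(\mathbf 1_T)=0$. The linear part of $F$ has the quadratic form

$$(1+t)\|h_{\bar T}\|^2+2\|h_T\|^2+\frac2s\langle\mathbf 1_T,h\rangle\langle\mathbf 1_{\bar T},h\rangle .$$

If $h=z-\mathbf 1_T$ with $z\in\Sigma_k$, then $h_{\bar T}\in\Sigma_k$. The last term then has modulus at most
$$2\sqrt t\,\|h_T\|\|h_{\bar T}\|\le\|h_T\|^2+t\|h_{\bar T}\|^2 ,$$
so the form is at least $\|h\|^2$. Also $\|F(z)\|_{[k]}\le(1+t+2\sqrt t)\|h\|\le2\ell\|h\|$.

If $h\in\Sigma_{2k}$, the last term is at most
$$2\sqrt{2t}\,\|h_T\|\|h_{\bar T}\|\le t\|h_T\|^2+2\|h_{\bar T}\|^2 ,$$
so the form is at most $(t+3)\|h\|^2\le\ell\|h\|^2$. Thus (5.1) holds.

A query that vanishes on $T$ receives the answer $(1+t)z-2\cdot\mathbf 1$, which does not depend on $T$. Simulate the algorithm with these answers. Each of its $n$ queries meets $T$ with probability at most $ks/N$. By Lemma 5.1 with $\gamma=s/N$, the success probability is at most $(nks+2s)/N\le1/4$. □

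## 6. Conclusions

Under restricted strong convexity, smoothness, monotonicity and Lipschitz continuity, the optimal order of convergence of accelerated over-relaxation survives a sparsity constraint. This includes bilinear min–max problems, and the sparsity needs to grow only linearly with the condition number.

The sparsity of the evaluation points has two thresholds. A dimension-free bound requires $k$ of order $\kappa_Gs$. For the class (5.1) with $k\ge2s$ and $L\ge2\ell$, the change from logarithmic to linear dependence on $N$ occurs between $(\ell/\mu-3)s$ and $(\ell/\mu-1)s$.

Our convergence guarantees hold in expectation, and the constant $321$ has not been optimized. The equilibrium bound concerns each fixed deviation, so it describes a mixed sparse strategy. Pure sparse equilibria of the same size, the exact complexity between the two thresholds, and numerical performance remain to be studied.

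## References

1. T. Blumensath, M. Davies, Iterative hard thresholding for compressed sensing, *Appl. Comput. Harmon. Anal.*, **27** (2009), 265–274.
2. S. Foucart, Hard thresholding pursuit: an algorithm for compressive sensing, *SIAM J. Numer. Anal.*, **49** (2011), 2543–2563.
3. P. Jain, A. Tewari, P. Kar, On iterative hard thresholding methods for high-dimensional M-estimation, *Advances in Neural Information Processing Systems*, **27** (2014).
4. K. Axiotis, M. Sviridenko, Iterative hard thresholding with adaptive regularization: sparser solutions without sacrificing runtime, arXiv: 2204.08274.
5. H. Lin, V. Mirrokni, D. Woodruff, The condition-number barrier in sparse least squares, arXiv: 2608.02588.
6. Q. Lin, L. Xiao, An adaptive accelerated proximal gradient method and its homotopy continuation for sparse optimization, *Comput. Optim. Appl.*, **60** (2015), 633–674.
7. S. Mukhopadhyay, D. Mukherjee, Consecutive support matching induced parameter tuning accelerates momentum iterative hard thresholding, arXiv: 2606.09382.
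8. J. Wei, L. Chen, Accelerated over-relaxation heavy-ball method: achieving global accelerated convergence with broad generalization, arXiv: 2406.09772.
9. J. Zhang, M. Hong, S. Zhang, On lower iteration complexity bounds for the convex concave saddle point problems, *Math. Program.*, **194** (2022), 901–935.
10. X. Diao, Z. Sun, J. Tang, J. Zhou, Accelerated over-relaxation heavy-ball hard thresholding pursuit for compressive sensing, *AIMS Mathematics*, **10** (2025), 18603–18626.
11. E. Gautier, A. Tsybakov, High-dimensional instrumental variables regression and confidence sets, arXiv: 1105.2454v1.
12. J. Shen, P. Li, A tight bound of hard thresholding, arXiv: 1605.01656.
13. Y. Chen, G. Lan, Y. Ouyang, Accelerated schemes for a class of variational inequalities, *Math. Program.*, **165** (2017), 113–149.
14. Y. Malitsky, M. Tam, A forward-backward splitting method for monotone inclusions without cocoercivity, *SIAM J. Optim.*, **30** (2020), 1451–1472.
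15. A. Argyriou, R. Foygel, N. Srebro, Sparse prediction with the $k$-support norm, *Advances in Neural Information Processing Systems*, **25** (2012).
16. F. Andersson, M. Carlsson, C. Olsson, Convex envelopes for fixed rank approximation, *Optim. Lett.*, **11** (2017), 1783–1795.
17. C.-H. Zhang, Nearly unbiased variable selection under minimax concave penalty, *Ann. Statist.*, **38** (2010), 894–942.
18. P. Fearnhead, P. Clifford, On-line inference for hidden Markov models via particle filters, *J. R. Stat. Soc. B*, **65** (2003), 887–899.
19. J. Weare, R. Webber, Randomly sparsified Richardson iteration: a dimension-independent sparse linear solver, arXiv: 2309.17270.
20. A. Juditsky, Y. Nesterov, Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization, *Stoch. Syst.*, **4** (2014), 44–80.
21. M. Grigoriadis, L. Khachiyan, A sublinear-time randomized approximation algorithm for matrix games, *Oper. Res. Lett.*, **18** (1995), 53–58.
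22. J. Bouchot, S. Foucart, P. Hitczenko, Hard thresholding pursuit algorithms: number of iterations, *Appl. Comput. Harmon. Anal.*, **41** (2016), 412–435.
23. K. Ball, E. Carlen, E. Lieb, Sharp uniform convexity and smoothness inequalities for trace norms, *Invent. Math.*, **115** (1994), 463–482.
24. S. Shalev-Shwartz, Online learning and online convex optimization, *Found. Trends Mach. Learn.*, **4** (2012), 107–194.
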